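# ORDER-SHARP APPROXIMATION RATIOS OF SEMIDEFINITE RELAXATION QAM DETECTORS ON RAYLEIGH MIMO CHANNELS AT EVERY SNR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semidefinite relaxation (SDR) is a standard polynomial-time substitute for maximum-likelihood (ML) detection in multiple-input multiple-output (MIMO) systems. For $4^q$-ary quadrature amplitude modulation (QAM), So proved a constant approximation ratio when the signal-to-noise ratio (SNR) $\rho$ is below a threshold of order $1/(q4^q)$. We determine the ratio at every SNR, up to absolute constants.

Consider an i.i.d. Rayleigh channel with $\tilde n$ transmit and $\tilde m\ge\tilde n$ receive antennas and uniformly distributed symbols, and put $\delta=\tilde m/\tilde n-1+2^{-q}$. We show that SDR with nearest-symbol rounding has a ratio between $c(1+\rho e^{-C\delta\rho})$ and $C(1+\rho e^{-c\delta\rho})$ with probability at least $1-C\tilde n e^{-c\delta\tilde n}$, where $c,C>0$ are absolute constants. In a square system, the ratio at the worst SNR therefore has order exactly $2^q$. For uniform symbols, Gaussian noise and $\tilde m\ge \tilde n$, we also bound the gap between the ML and SDR optimal values on every fixed channel matrix.

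***Index Terms***— MIMO Detection, Quadrature Amplitude Modulation, Semidefinite Relaxation, Approximation Ratio, Non-Asymptotic Analysis

## 1. INTRODUCTION

A multiple-antenna receiver has to recover a vector of discrete symbols from noisy linear measurements. The ML rule does so by solving a discrete least-squares problem, which is NP-hard in general [22]. The SDR detector solves a semidefinite program (SDP) instead and rounds the solution. Its *approximation ratio* is the least-squares cost of its output divided by that of the ML solution.

For binary symbols, Kisialiou and Luo obtained asymptotic constant-factor guarantees [7, 8], and Jaldén and Ottersten studied the diversity order [5]. For phase-shift keying, there are non-asymptotic approximation bounds at low SNR [20] and tightness conditions at high SNR [10]. Polynomial-time detection at the ML threshold is the subject of the recent paper [14].

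The closest result for $4^q$-QAM is due to So [19]. It gives a constant ratio with exponentially high probability when
$$\rho<\rho_0=\frac{3}{2\,(64q(4^q-1)-3)},$$
and the constant diverges as $\rho$ approaches $\rho_0$. A separate line of work computes limiting symbol error rates of the simpler box relaxation and its relatives [21, 6, 1]. In particular, Thrampoulidis, Xu and Hassibi [21] found that, on real Gaussian channels, its error rate at high SNR is governed by the quantity $\delta$ defined in the abstract. These limit theorems fix the constellation and the SNR, and they do not address the approximation ratio of SDR.

In this paper we remove the SNR restriction of [19] and prove a matching lower bound. For i.i.d. Rayleigh fading, $\tilde m\ge\tilde n$, uniform symbols and nearest-symbol rounding, Theorem 2 states that
$$c\,(1+\rho e^{-C\delta\rho})\ \le\ \text{approximation ratio}\ \le\ C\,(1+\rho e^{-c\delta\rho})$$
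with probability at least $1-C\tilde ne^{-c\delta\tilde n}$. The constants depend on none of $\rho,q,\tilde m,\tilde n$. Thus the ratio is $O(1+1/\delta)$ at every SNR, and this order is attained at $\rho=1/\delta$. For square systems it is $2^q$. If the receiver has a fixed percentage of extra antennas, it is bounded independently of $q$.

Our setting differs from that of [19] in two ways.

- That paper allows an arbitrary transmitted vector. In that generality we prove a ratio of $C(1+\rho)$ for every $\rho>0$ (Corollary 1).
- That paper uses randomized rounding. We show that, for square systems and large $q$, this rounding admits no bound that is uniform in the SNR (Corollary 3). Adding the nearest-symbol vector to its list of candidates gives it all of our upper bounds.

We also obtain a result that needs no fading model. For uniform symbols, Gaussian noise and any fixed channel with $\tilde m\ge\tilde n$, the ML value is at most $(2^q+o(1))$ times the SDP value with high probability, for fixed $q$ and growing dimension (Theorem 1).

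The analyses in [7, 19] construct a dual feasible solution of the SDP. We instead place the SDP between two constrained least-squares problems, and then control all vectors whose residual is as small as that of the SDP solution.

## 2. PRELIMINARIES

### 2.1. The Channel Model

We use the normalization of [19]. The received vector is
$$\tilde y=\tilde A\tilde x+\tilde v,\qquad \tilde A=\sqrt{\rho/\tilde n}\,\tilde H\in\mathbb C^{\tilde m\times\tilde n},\qquad \tilde m\ge\tilde n,$$
where all entries of $\tilde H$ and $\tilde v$ are independent standard complex Gaussians. Let $L=2^q$ with $q\ge1$. The real and imaginary parts of the entries of $\tilde x$ belong to $\mathcal A=\{\pm1,\pm3,\dots,\pm(L-1)\}$.

Put $n=2\tilde n$ and $m=2\tilde m$. Stacking real and imaginary parts gives
$$y=A\bar x+v,\qquad A=\begin{bmatrix}\Re\tilde A&-\Im\tilde A\\ \Im\tilde A&\Re\tilde A\end{bmatrix},\qquad v\sim N(0,\tfrac12I_m).\tag{1}$$
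Unless stated otherwise, $\bar x$ is uniform on $\mathcal A^n$ and independent of $(A,v)$. We identify $d\in\mathbb R^n$ with the corresponding $\tilde d\in\mathbb C^{\tilde n}$. For fixed $d$, the vector $Ad$ has law $N(0,(\rho\|d\|^2/n)I_m)$. Norms are Euclidean for vectors and spectral for matrices.

The ML value is
$$v_{ml}=\min_{x\in\mathcal A^n}\|y-Ax\|^2 .$$
Our bounds are expressed through
$$k=m-n+\frac nL,\qquad \delta=\frac kn=\frac mn-1+2^{-q}.\tag{2}$$
Note that $m/L\le k\le m$ and $\delta\ge1/L$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed.

### 2.2. The Semidefinite Relaxation and Its Rounding

Let $F=[A\ \ 2A\ \cdots\ 2^{q-1}A\ \ {-y}]$ and $Q=F^\top F$. The relaxation of Mao et al. [12], which is the one studied in [19], is
$$v_{sdp}=\min\{\operatorname{tr}(QX):\operatorname{diag}(X)=\mathbf 1,\ X\succeq0\}.\tag{3}$$
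We round as follows. This rule is called "simple rounding II" in [11].

**Nearest-Symbol Rounding Procedure**

1. Take any optimal solution $\hat X$ of (3). Write its last column as $\hat u=(u_1,\dots,u_q,1)$, with $u_i\in\mathbb R^n$.
2. Form $s=\sum_{i=1}^q2^{i-1}u_i$.
3. Let $\hat x_j$ be a point of $\mathcal A$ nearest to $s_j$. Return $\hat x$ and set $v_{sdr}=\|y-A\hat x\|^2$.

The only property of (3) that we need is the following, which is also a consequence of [11, Theorem 2]. Define
$$v_*=\min\{\|y-Ax\|^2:\ x\in\mathbb R^n,\ 1\le|x_j|\le L-1\text{ for all }j\}.$$

**Proposition 1** *We have $\|s\|_\infty\le L-1$, hence $\|\hat x-s\|_\infty\le1$, and*
$$\|y-As\|^2\le v_{sdp}\le v_*\le v_{ml}\le\|v\|^2.\tag{4}$$

**Proof** The entries of $\hat X$ lie in $[-1,1]$, which bounds $s$. By the Schur complement, $\hat X\succeq\hat u\hat u^\top$. Hence $v_{sdp}\ge\|F\hat u\|^2=\|y-As\|^2$.

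Next, let $x$ be feasible for $v_*$. As $b_1,\dots,b_q$ range over the unit circle in $\mathbb R^2$, the continuous function $\|\sum_i2^{i-1}b_i\|$ takes the values $1$ and $L-1$, and hence all values between them. After a rotation, we obtain unit vectors $b_{ij}$ with $\sum_i2^{i-1}b_{ij}=(x_j,0)$ for each $j$. The Gram matrix of these vectors and $(1,0)$ is feasible for (3) and has value $\|y-Ax\|^2$. The last two inequalities in (4) are immediate. $\square$

### 2.3. Standard Estimates

**Fact 1** (see, e.g., [2, 23])

(a) *For $\epsilon,t\in(0,1]$, we have $\Pr(\chi_m^2\ge(1+\epsilon)m)\le e^{-\epsilon^2m/8}$ and $\Pr(\chi^2_m\le tm)\le(te^{1-t})^{m/2}$.*

(b) *An $a\times b$ standard complex Gaussian matrix with $a\ge b$ has squared norm at most $18a$ with probability at least $1-2e^{-a/2}$.*

(c) *For $\epsilon\in(0,1]$, the unit sphere of $\mathbb R^D$ has an $\epsilon$-net of size at most $(3/\epsilon)^D$.*

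(d) *A sum of independent indicators with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.*

Part (b) follows by applying the real bound $\Pr(\|G\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$, with $t=\sqrt a$, to the real and imaginary parts. In particular,
$$\Pr(\|A\|^2>18\rho m/n)\le2e^{-m/4},\qquad \Pr(\|v\|^2>m)\le e^{-m/8}.\tag{5}$$

## 3. ANALYSIS OF THE RELAXATION

We first estimate the optimal values $v_{ml}$ and $v_{sdp}$. We then bound the large coordinates of $s-\bar x$ from above and from below. These coordinates determine the cost of rounding.

### 3.1. The Cost of a Constellation Point

**Proposition 2** *Fix any $\bar x\in\mathcal A^n$ and let $c_0=1/(100e^3)$. With probability at least $1-(q+2)e^{-m}$, every $x\in\mathcal A^n$ satisfies*
$$\|y-Ax\|^2\ge c_0\,m\,\min\{\rho,\ 1+\rho\|x-\bar x\|^2/n\}.\tag{6}$$
*If $m>n$, the probability is at least $1-2e^{-m}$.*

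**Proof** Put $z=x-\bar x\in(2\mathbb Z)^n$. Assign $z$ to shell $0$ if $\|z\|\le\sqrt n$, and to shell $i\ge1$ if $2^{i-1}\sqrt n<\|z\|\le2^i\sqrt n$. Only the shells $0,\dots,q+1$ occur.

The cubes $z+(-1,1)^n$ belonging to shell $i$ are disjoint and lie in a ball of radius $2^{i+1}\sqrt n$. That ball has volume at most $(\sqrt{2\pi e}\,2^{i+1})^n$, so the shell has at most $(5\cdot2^i)^n$ points.

The variable $\|v-Az\|^2$ is distributed as $(\frac12+\rho\|z\|^2/n)\chi_m^2$. For $z$ in shell $i$, a failure of (6) therefore requires
$$\chi_m^2/m\le c_0\min\{2,\ n/\|z\|^2\}\le c_04^{1-i}.$$
By Fact 1(a), the total failure probability is at most
$$\sum_{i=0}^{q+1}(5\cdot2^i)^n(ec_04^{1-i})^{m/2}\le e^{-m}\sum_{i=0}^{q+1}2^{-i(m-n)}.\qquad\square$$

This already gives a ratio at every SNR that does not depend on $q$.

**Corollary 1** *For every fixed $\bar x\in\mathcal A^n$ and every $\rho>0$, we have $v_{sdr}\le C(1+\rho)v_{ml}$ with probability at least $1-(q+4)e^{-m/4}$.*

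**Proof** By Proposition 1 and the bound on $\|A\|$ in (5),
$$\sqrt{v_{sdr}}\le\|y-As\|+\|A\|\sqrt n\le\sqrt{v_{ml}}+\sqrt{18\rho m}.\tag{7}$$
By (6), $v_{ml}\ge c_0m\min\{\rho,1\}$. $\square$

### 3.2. A Lower Bound on the SDP Value for Every Channel

For $x\in\mathcal A^{n'}$, define the convex cone
$$K(x)=\{d\in\mathbb R^{n'}:\ x_jd_j\le0\text{ whenever }|x_j|=L-1\}.$$
Proposition 1 gives $s-\bar x\in K(\bar x)$.

The next proof averages over the signs that define the cone. This device is classical. It is closely related to the partition theorem of Samelson, Thrall and Wesler [16], and to the projection-volume and face-counting formulas in [9, 3].

**Proposition 3** *Let $B\in\mathbb R^{m\times n'}$ be fixed, with $0\le n'\le m$. Let $x$ be uniform on $\mathcal A^{n'}$, and let $g\sim N(0,I_m)$ be independent of $x$. Put $Y=\operatorname{dist}^2(g,BK(x))$ and $k'=m-n'+n'/L$. Then*
$$\Pr(Y<(1-\epsilon)k')\le e^{-\epsilon^2k'/6}\qquad(0<\epsilon<1).\tag{8}$$
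*If $B$ has full column rank, then also $\Pr(Y\ge t)\le e^{k'-3t/8}$ for all $t>0$.*

**Proof** Suppose first that $B$ has full column rank, with columns $b_j$. Condition on the set $S=\{j:|x_j|=L-1\}$. The cone is then $\{d:\sigma_jd_j\ge0\text{ for }j\in S\}$, where $\sigma$ is uniform on $\{\pm1\}^S$.

For $T\subseteq S$, let $d(T)$ minimize $\|g-Bd\|$ subject only to $d_j=0$ for $j\in T$. Let $r(T)=g-Bd(T)$. The quantities $d_j(T)$ for $j\notin T$, and $b_j^\top r(T)$ for $j\in T$, are nonzero linear functionals of $g$. Almost surely, none of them vanishes. By the optimality conditions, $d(T)$ is the minimizer over the cone exactly when
$$\sigma_j=\operatorname{sign}d_j(T)\quad(j\in S\setminus T),\qquad \sigma_j=-\operatorname{sign}b_j^\top r(T)\quad(j\in T).$$

These equations define a map $T\mapsto\sigma$. It is onto, because the minimizer $d$ for a given $\sigma$ equals $d(T)$ with $T=\{j\in S:d_j=0\}$. Its domain and range both have $2^{|S|}$ elements, so it is a bijection. Consequently, given $S$ and $g$, the set $T$ corresponding to $\sigma$ is a uniform subset of $S$.

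Now remove the conditioning. The set $T$ is independent of $g$ and contains each index independently with probability $\frac2L\cdot\frac12=\frac1L$. Given $T$, the variable $Y=\|r(T)\|^2$ has law $\chi^2_{m-n'+|T|}$. For $\theta<1/2$ and $\omega=(1-2\theta)^{-1/2}$, it follows that
$$\mathbb Ee^{\theta Y}=\omega^{m-n'}\Big(1+\frac{\omega-1}L\Big)^{n'}\le e^{k'(\omega-1)}.$$
Markov's inequality with $\theta=3/8$ gives the upper tail. For (8), take $\theta=-\epsilon/3$ and use $\omega-1\le\theta+\frac32\theta^2$, which holds for $\theta\le0$.

For general $B$, choose full-rank matrices $B_i\to B$. If $\operatorname{dist}^2(g,BK(x))<(1-\epsilon)k'$, the same inequality holds for $B_i$ when $i$ is large. Fatou's lemma now gives (8). $\square$

**Theorem 1** *Let $A\in\mathbb R^{m\times n}$ be any fixed matrix with $m\ge n$. Let $y=A\bar x+v$, where $\bar x$ is uniform on $\mathcal A^n$ and $v\sim N(0,\frac12I_m)$ is independent of $\bar x$. For $0<\epsilon<1$,*
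$$\Pr\Big[v_{sdp}\le v_{ml}\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac mk\cdot v_{sdp}\Big]\ge1-2e^{-\epsilon^2k/8}.$$
*Here $m/k\le2^q$.*

**Proof** By (4), $2v_{sdp}\ge\operatorname{dist}^2(\sqrt2v,AK(\bar x))$ and $2v_{ml}\le\|\sqrt2v\|^2$. Apply (8) and Fact 1(a). $\square$

### 3.3. An Upper Bound on the SDP Value

We return to the Rayleigh channel (1). The trivial estimate $v_{sdp}\le\|v\|^2$ has order $m$, whereas the sharp ratio requires an estimate of order $k$ when $\delta\rho\ge1$. We begin with a bound that controls the small singular values of the channel. Below, $M_T$ denotes the principal submatrix of a Gram matrix or inverse Gram matrix $M$ indexed by $T$, and empty determinants equal $1$.

**Proposition 4** *Let $\tilde G$ be the Gram matrix of a fixed set of $r\le\tilde n-1$ columns of $\tilde A$. For every $\theta>0$,*
$$\mathbb E\det(I+\theta\tilde G^{-1})\le\exp\big(n\sqrt{\theta/\rho}\big).$$

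**Proof** Write $\tilde G=(\rho/\tilde n)W$. For $|T|=t$, Jacobi's identity gives $\det((W^{-1})_T)=\det(W_{T^c})/\det W$. Apply Gram–Schmidt orthogonalization with the columns in $T$ taken last. It shows that this ratio is the reciprocal of a product of independent unit-scale Gamma variables, with shapes $\tilde m-r+1,\dots,\tilde m-r+t$. Since $\tilde m-r\ge1$, its mean is
$$\prod_{i=1}^t(\tilde m-r+i-1)^{-1}\le1/t!.$$
Expanding in principal minors, we obtain
$$\mathbb E\det(I+\theta\tilde G^{-1})\le\sum_t\binom rt\frac{(\theta\tilde n/\rho)^t}{t!}\le\sum_t\frac{(\theta\tilde n^2/\rho)^t}{(t!)^2}\le e^{2\tilde n\sqrt{\theta/\rho}}.\qquad\square$$

We also use the Gaussian form of Steiner's formula, due to Hadwiger [4] (see also [17]), in the case of a parallelotope.

**Fact 2** *Let $B$ have $n'$ linearly independent columns, let $G=B^\top B$, and let $Z=B[0,L']^{n'}$ with $L'>0$. Then*
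$$\int_{\operatorname{range}B}e^{-\operatorname{dist}^2(w,Z)/2}\,dw=\sum_{S\subseteq\{1,\dots,n'\}}(2\pi)^{(n'-|S|)/2}\,(L')^{|S|}\sqrt{\det G_S}.$$

To see this, split the integral according to the face of $Z$ whose relative interior contains the point nearest to $w$. The faces spanned by translates of the columns in $S$ all have volume $(L')^{|S|}\sqrt{\det G_S}$, and their normal cones tile a subspace of dimension $n'-|S|$.

**Proposition 5** *Define*
$$R=12k\Big(1+\frac1{\sqrt{\delta\rho}}\Big).\tag{9}$$
*Then $v_{sdp}\le v_*\le R$ with probability at least $1-2e^{-k/8}$.*

**Proof** If $L\le4$, then $m\le4k\le R$, and (4) and (5) suffice. Assume $L\ge8$, and put $L'=L-4\ge L/2$.

Let $J$ be the set of antennas $i\le\tilde n-1$ for which both $|\Re\tilde x_i|$ and $|\Im\tilde x_i|$ lie in $\{3,5,\dots,L-3\}$. Each $i\le\tilde n-1$ is excluded independently, with probability at most $8/L$. Let $B$ consist of the $n'=2|J|$ corresponding real columns of $A$, with column $j$ multiplied by $\operatorname{sign}\bar x_j$. Condition on $A$, on $J$ and on these signs.

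For each of these $n'$ coordinates, set $\zeta_j=|\bar x_j|-3+2\xi_j$, where the $\xi_j$ are auxiliary independent uniform variables on $[0,1]$. Then $\zeta$ is uniform on $[0,L']^{n'}$. Moreover,
$$\zeta_j+d_j\in[0,L']\quad\Longrightarrow\quad|\bar x_j|+d_j\in[1,L-1].$$
Hence, whenever $\zeta+d\in[0,L']^{n'}$, we obtain a feasible point for $v_*$ by replacing $\bar x_j$ with $\bar x_j+d_j\operatorname{sign}\bar x_j$ on these coordinates and keeping the others.

Let $Z=B[0,L']^{n'}$. Let $v_\parallel$ and $v_\perp$ be the components of $v$ in $\operatorname{range}B$ and orthogonal to it. We have shown that
$$v_*\le\|v_\perp\|^2+D^2,\qquad D=\operatorname{dist}(v_\parallel+B\zeta,\ Z).$$
The two terms are conditionally independent, and $\mathbb Ee^{\|v_\perp\|^2/2}=2^{(m-n')/2}$.

The point $B\zeta$ is uniform on $Z$, so the density of $v_\parallel+B\zeta$ at $w$ is $\Pr(v_\parallel\in w-Z)/\operatorname{vol}Z$. For $w\notin Z$, the convex set $w-Z$ lies in a half-space at distance $\operatorname{dist}(w,Z)$ from the origin. The density is therefore at most $e^{-\operatorname{dist}^2(w,Z)}/\operatorname{vol}Z$ everywhere. Fact 2, Jacobi's identity and the Cauchy–Schwarz inequality give
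$$\mathbb Ee^{D^2/2}\le\sum_T\Big(\frac{\sqrt{2\pi}}{L'}\Big)^{|T|}\sqrt{\det((G^{-1})_T)}\le\Big(\sum_TL^{-|T|}\Big)^{1/2}\det(I+\theta G^{-1})^{1/2},$$
where $G=B^\top B$ and $\theta=2\pi L/(L')^2\le8\pi\delta$.

The first factor on the right is $(1+1/L)^{n'/2}\le e^{n/(2L)}$. The second equals $\det(I+\theta\tilde G^{-1})$, where $\tilde G$ is the complex Gram matrix of the columns in $J$. Indeed, $G$ has the same eigenvalues as $\tilde G$, with doubled multiplicities.

Since $J$ is independent of $A$, we may average over $A$ using Proposition 4. We then average over $J$, using
$$\mathbb E\,2^{(m-n')/2}\le2^{(m-n)/2}\cdot2(1+8/L)^{\tilde n}\le2e^{(m-n)/2+4n/L}.$$
The result is
$$\mathbb Ee^{v_*/2}\le2\exp\big(5k+6k/\sqrt{\delta\rho}\big)=2e^{R/2-k}.$$
Markov's inequality completes the proof. $\square$

### 3.4. The Coordinates of Vectors with Small Residual

A bound on $\|s-\bar x\|$ alone would not show that the cost of rounding decreases at high SNR. For that we need to bound the contribution of the large coordinates.

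**Proposition 6** *Suppose that $\delta\rho\ge1$ and $k\ge500\log(e\tilde n)$. With probability at least $1-Ce^{-ck}$, every $d\in K(\bar x)$ with $\|v-Ad\|^2\le24k$ satisfies*
$$\sum_{i:\,|\tilde d_i|\ge1}|\tilde d_i|^2\le Cn\Big(\frac1\rho+e^{-c\delta\rho}\Big).$$

**Proof** Put $h=k/500$. For a set $T$ of antennas, let $A_T$ and $d_T$ denote the corresponding $2|T|$ real columns and coordinates. Call $T$ *good* if
$$\|v-Ad\|^2\ge\frac{k\rho}{9n}\|d_T\|^2\qquad\text{for all }d\in K(\bar x),\tag{10}$$
and *bad* otherwise.

*Step 1: a fixed $T$ with $1\le|T|\le h$ is bad with probability at most $2e^{-k/48}$.* This step combines the distance method of Rudelson and Vershynin [15] with the net argument in Milman's proof of Dvoretzky's theorem [13].

For $(\alpha,z)\in\mathbb R\times\mathbb R^{2|T|}$, define
$$\phi(\alpha,z)=\operatorname{dist}\big(\sqrt2\,\alpha v-\sqrt{n/\rho}\,A_Tz,\ \ A_{T^c}K(\bar x_{T^c})\big).$$
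Distance to a convex cone is subadditive and positively homogeneous, and so is $\phi$.

For a fixed unit vector $(\alpha,z)$, the first argument of the distance is standard Gaussian and independent of $(A_{T^c},\bar x)$. Proposition 3 applies with $k'=k+2|T|(1-1/L)\in[k,2k]$. It shows that $k/2\le\phi^2\le8k$, except with probability $2e^{-k/24}$.

Take a $(1/10)$-net of the unit sphere of size at most $30^{3|T|}\le e^{k/48}$. With probability at least $1-2e^{-k/48}$, both bounds hold on the whole net. The maximum $\phi_{\max}$ over the sphere then satisfies $\phi_{\max}\le\sqrt{8k}+\phi_{\max}/10$. Hence, everywhere on the sphere,
$$\phi\ge\sqrt{k/2}-\phi_{\max}/10\ge\sqrt{k/2}-\sqrt{8k}/9\ge\sqrt k/3.$$
For $d\in K(\bar x)$ we have $\|v-Ad\|\ge\phi(1/\sqrt2,\sqrt{\rho/n}\,d_T)$. Homogeneity now gives (10).

*Step 2: almost all small sets are good.* By Markov's inequality and a union bound over $b$, the following holds except with probability $2he^{h-k/48}\le Ce^{-ck}$:

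> For every integer $1\le b\le\min\{h,\tilde n\}$, the proportion of bad sets among the sets of size $b$ is less than $e^{-h}$.

We work on this event from now on.

*Step 3: the ordered coordinates.* Let $d$ be as in the statement, and let $w_1\ge\dots\ge w_{\tilde n}$ be the numbers $|\tilde d_i|^2$ in decreasing order. By (10), every good $T$ satisfies $\|d_T\|^2\le M:=216n/\rho$.

Put $\Lambda_i=\log(e\tilde n/i)$, so that $1\le\Lambda_i\le h$. For $b\le i$, the proportion of sets of size $b$ that lie within the $i$ largest coordinates is
$$\binom ib\Big/\binom{\tilde n}b\ge e^{-b\Lambda_i}.$$
If $b\Lambda_i\le h$, Step 2 shows that one of these sets is good.

Let $i_0$ be the largest $i\le\tilde n$ with $i\Lambda_i\le h$. Taking $b=i=i_0$ gives $\sum_{i\le i_0}w_i\le M$. For $i>i_0$, take $b=\lfloor h/\Lambda_i\rfloor$. Then $h/(2\Lambda_i)\le b<i$ and $bw_i\le M$, so
$$w_i\le\beta\Lambda_i,\qquad\beta:=\frac{2M}h=\frac{216000}{\delta\rho}.$$
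An index $i>i_0$ with $w_i\ge1$ must therefore satisfy $i\le t_0:=e\tilde ne^{-1/\beta}$. It follows that
$$\sum_{i:\,w_i\ge1}w_i\le M+\beta\int_0^{t_0}\log(e\tilde n/t)\,dt=M+(1+\beta)\,e\tilde n\,e^{-1/\beta}.$$
Since $\delta\rho\ge1$, we have $\beta\le C$, and the claim follows. $\square$

The next proposition is a converse. When $\delta$ is small, every vector with a small residual has many large coordinates.

**Proposition 7** *There are absolute constants $\delta_0\in(0,e^{-8}]$ and $c_1>0$ with the following property. Suppose that $\delta\le\delta_0$, $\rho\ge1$ and $\delta^{1/8}\le p\le1/e$. With probability at least $1-Cne^{-ck}$, every $d\in\mathbb R^n$ with $\|v-Ad\|^2\le R$ has at least $pn/8$ indices $i$ such that*
$$|\tilde d_i|^2\ge\frac{c_1\,n\log(1/p)}{\rho R}.$$

**Proof** We may assume $k\ge1$, since otherwise the probability bound is vacuous for suitable constants. By (9), $12\le12k\le R\le24\sqrt\delta\,n$.

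*Step 1: $d$ is long.* Let $b=\lceil8R\rceil$, which is at most $\tilde n$ when $\delta_0$ is small. Fix a set $T$ of $b$ antennas. Let $P$ project onto the orthogonal complement of the columns of $\tilde A$ outside $T$. Its complex rank is $\tilde m-\tilde n+b\in[b,2b]$, and it is independent of $(\tilde A_T,\tilde v)$. By Fact 1, except with probability $Ce^{-cb}$,
$$\|P\tilde v\|^2\ge b/2,\qquad\|P\tilde A_T\|^2\le72\rho b/n.$$
For every $d$ as in the statement,
$$\|P\tilde A_T\tilde d_T\|\ge\|P\tilde v\|-\sqrt R\ge\sqrt{b/8},$$
and therefore $\|d_T\|^2\ge n/(576\rho)$. Apply this to $\lfloor\tilde n/b\rfloor$ fixed disjoint sets. Except with probability $Cne^{-ck}$, we obtain
$$\|d\|^2\ge\frac{c\,n^2}{\rho R}.\tag{11}$$

*Step 2: $d$ is close to a subspace of small dimension.* Put
$$\epsilon=\frac{\sqrt p}{18},\qquad\ell=\Big\lceil\frac{C_1R}{\sqrt p}\Big\rceil,\qquad\theta=\frac{\rho\ell^2}{9n^2},$$
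where the absolute constant $C_1\ge1$ is chosen below. We choose $\delta_0$ after $C_1$, small enough that $\ell<\tilde n$.

Suppose that $\tilde A^*\tilde A$ has more than $\ell$ eigenvalues at most $\theta$. By interlacing, the Gram matrix $\tilde G$ of the first $\tilde n-1$ columns has at least $\ell$ such eigenvalues, so $\det(I+\theta\tilde G^{-1})\ge2^\ell$. By Proposition 4, this has probability at most $2^{-\ell}e^{\ell/3}\le e^{-\ell/3}\le e^{-k}$. We exclude this event.

Let $\tilde d^{\,0}$ be the unconstrained minimizer of $\|\tilde v-\tilde A\tilde d\|$. Let $E$ be the complex span of $\tilde d^{\,0}$ and the eigenvectors of $\tilde A^*\tilde A$ for its $\ell$ smallest eigenvalues. Since $\|\tilde A(\tilde d-\tilde d^{\,0})\|^2\le\|v-Ad\|^2\le R$, we have
$$\operatorname{dist}^2(\tilde d,E)\le\frac R\theta\le\frac{9pn^2}{C_1^2\rho R}\le\epsilon^2\|d\|^2.\tag{12}$$
The last inequality follows from (11) when $C_1$ is large enough.

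*Step 3: vectors close to $E$ have many large coordinates.* Replacing $\tilde A$ by $\tilde AV^*$, with $V$ unitary, preserves the law of $(\tilde A,\tilde v)$ and replaces $E$ by $VE$. Thus $E$ has the same law as $VE$, where $V$ is an independent Haar unitary matrix. Condition on $E$, and take an $\epsilon$-net of its unit sphere with at most $(3/\epsilon)^{2\ell+2}$ points.

The image under $V$ of a net point is distributed as $g/\|g\|$, where $g$ is a standard complex Gaussian vector. We have $\Pr(|g_i|^2\ge\log(1/p))=p$ and $\Pr(\|g\|^2>2\tilde n)\le e^{-n/8}$. By Fact 1(d), except with probability $2e^{-pn/16}$, this image has at least $p\tilde n/2$ coordinates of modulus at least
$$a:=\sqrt{\log(1/p)/(2\tilde n)}.$$
Since $p^2\ge\delta^{1/4}$, the logarithm of the size of the net is at most
$$(2\ell+2)\log(54/\sqrt p)\le CR/p\le C\delta^{1/4}pn\le pn/32$$
when $\delta_0$ is small. Hence the coordinate property holds for the images of all net points, except with probability $2e^{-pn/32}\le2e^{-k/32}$.

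A unit vector within distance $\epsilon$ of $VE$ is within $3\epsilon$ of one of these images. The two vectors differ by more than $a/2$ in at most $36\epsilon^2/a^2\le p\tilde n/4$ coordinates. So every such unit vector has at least $p\tilde n/4=pn/8$ coordinates of modulus at least $a/2$.

By equality in law, the same statement holds for $E$ with the same probability. By (12) it applies to $\tilde d/\|d\|$, and (11) finishes the proof. $\square$

### 3.5. The Approximation Ratio

We can now state and prove the main theorem.

**Theorem 2** *There are absolute constants $c,C>0$ such that the following holds for all $q\ge1$, $\tilde m\ge\tilde n\ge1$ and $\rho>0$. Consider the Rayleigh model (1) with $\bar x$ uniform on $\mathcal A^n$, and let $\delta=m/n-1+2^{-q}$. With probability at least $1-Cne^{-c\delta n}$, nearest-symbol rounding of any optimal solution of (3) satisfies*
$$c\,\big(1+\rho\,e^{-C\delta\rho}\big)\ \le\ \frac{v_{sdr}}{v_{ml}}\ \le\ C\,\big(1+\rho\,e^{-c\delta\rho}\big).\tag{13}$$

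**Proof** We may assume $k\ge500\log(en)$, since otherwise the probability bound is vacuous for $c\le1/500$ and $C\ge e$. If $m=n$, this assumption gives $2^q\le n$. Thus Proposition 2 fails with probability at most $2ne^{-m}$ in all cases.

We work on the event on which (6) holds and
$$\|v\|^2\le m,\qquad\|A\|^2\le18\rho m/n,\qquad v_*\le R.$$
Where Proposition 6 or 7 is invoked, we also intersect with its event. The total failure probability is at most $Cne^{-ck}$. Put $d=s-\bar x$. By Proposition 1 and (6),
$$d\in K(\bar x),\qquad\|v-Ad\|^2\le R,\qquad c_0m\min\{\rho,1\}\le v_{ml}\le m.$$

*Upper bound.* If $\rho\le\max\{1,1/\delta\}$, then (7) gives $v_{sdr}\le C(1+\rho)v_{ml}$. This suffices, because either $\rho\le1$ or $e^{-c\delta\rho}\ge e^{-c}$.

Suppose that $\rho>\max\{1,1/\delta\}$. Then $R\le24k$ and $v_{ml}\ge c_0m$. If $|\tilde d_i|<1$, both parts of the $i$-th symbol are rounded correctly. For every real coordinate, $|\hat x_j-s_j|\le|\bar x_j-s_j|$, so $|\hat x_j-\bar x_j|\le2|d_j|$. Proposition 6 therefore gives
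$$\|\hat x-\bar x\|^2\le4\sum_{i:\,|\tilde d_i|\ge1}|\tilde d_i|^2\le Cn\big(\rho^{-1}+e^{-c\delta\rho}\big).$$
It follows that
$$v_{sdr}\le2\|v\|^2+2\|A\|^2\|\hat x-\bar x\|^2\le Cm\big(1+\rho e^{-c\delta\rho}\big),$$
which proves the upper bound.

*Lower bound.* Let $C_2=\max\{1,96/c_1\}$ and $p=\exp(-C_2(1+\delta\rho))$. Suppose first that $\rho\ge1$, $\delta\le\delta_0$ and $p\ge\delta^{1/8}$. By (9), $\rho R/n\le24(1+\delta\rho)$. Proposition 7 thus yields at least $pn/8$ indices with $|\tilde d_i|^2\ge4$.

Each of these has a real coordinate with $|d_j|>1\ge|\hat x_j-s_j|$, and hence with $|\hat x_j-\bar x_j|\ge2$. So $\|\hat x-\bar x\|^2\ge pn/2$. Applying (6) to $\hat x$, we get
$$\frac{v_{sdr}}{v_{ml}}\ge\frac{c_0\rho p}2\ge c\rho e^{-C_2\delta\rho}.$$

In the remaining cases, $\rho e^{-(8C_2+1)\delta\rho}$ is bounded by an absolute constant:

- If $\rho<1$, it is at most $1$.
- If $\delta>\delta_0$, it is at most $1/\delta_0$.
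- If $p<\delta^{1/8}$, it equals $(\delta\rho e^{-\delta\rho})\,e^{8C_2}p^8/\delta\le e^{8C_2}$.

Since $v_{sdr}\ge v_{ml}$ always, the lower bound in (13) follows in every case. $\square$

**Corollary 2** *In the setting of Theorem 2, and with the same probability, the ratio at any given SNR is at most $C(1+1/\delta)$. At $\rho=1/\delta$ it is at least $c(1+1/\delta)$. For $m=n$, both bounds have order $2^q$.*

**Proof** Use $\max_{\rho>0}\rho e^{-c\delta\rho}=1/(ec\delta)$, and substitute $\rho=1/\delta$ in (13). $\square$

Finally, we justify the choice of rounding. The procedure in [19] draws $m$ candidates and keeps the best. In each candidate, the $qn$ bits are independent signs whose means are the entries of $u_1,\dots,u_q$. Let $v_{rand}$ be the resulting cost.

**Corollary 3** *Consider (1) with uniform $\bar x$ and $m=n$. Fix $q$ with $2^{-q}\le\delta_0$, and fix $\rho\ge2^q$. With probability tending to $1$ as $n\to\infty$,*
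$$v_{rand}\ge c\sqrt{\rho/2^q}\;v_{ml}.$$

**Proof** Here $\delta=1/L$ and $R\le24n/L$. By Propositions 5 and 7 with $p=1/e$, at least $cn$ real coordinates of $d=s-\bar x$ satisfy $|d_j|\ge c\sqrt{L/\rho}$.

Condition on $A,v,\bar x$ and $\hat X$. A candidate $x'\in\mathcal A^n$ has independent coordinates with means $s_j$. Thus $|d_j|\le2L\Pr(x'_j\ne\bar x_j)$, and the expected number of wrong coordinates is at least $cn/\sqrt{L\rho}$. By Fact 1(d), all $m$ candidates have at least half this many wrong coordinates, except with probability $m\exp(-cn/\sqrt{L\rho})$. By (6), each candidate then costs at least $cm\sqrt{\rho/L}$, while $v_{ml}\le m$ by (5). $\square$

We close with three remarks.

*Other relaxations.* The proof of Theorem 2 uses only that $\|s\|_\infty\le L-1$ and $\|y-As\|^2\le v_*$. It therefore applies to the box relaxation and, by the equivalence in [11], to the relaxation of Sidiropoulos and Luo [18]. In particular, SDR and the box relaxation obey the same two-sided estimate (13).

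*Low SNR.* By (8), $v_{ml}\ge k/4$ except with probability $e^{-k/24}$. Together with (7), this gives the explicit bound
$$v_{sdr}\le\big(1+\sqrt{72\rho m/k}\big)^2v_{ml}$$
with probability at least $1-3e^{-k/24}$, for uniform symbols. This factor tends to $1$ as $\rho\to0$, whereas the factor in [19] tends to $2$.

*Sharpness of Theorem 1.* On the Rayleigh channel with $\rho\ge\max\{1,1/\delta\}$, the event used in the proof of Theorem 2 gives $v_{ml}/v_{sdp}\ge c_0m/(24k)$. The factor $m/k$ in Theorem 1 is thus optimal up to an absolute constant.

## 4. CONCLUSION

For uniform $4^q$-QAM symbols on i.i.d. Rayleigh channels with $\tilde m\ge\tilde n$, we have bounded the approximation ratio of SDR with nearest-symbol rounding from both sides at every SNR. The bounds match up to absolute constants in the prefactor and the exponent, and they hold with high probability once $\delta n$ is large compared with $\log n$. The ratio at the worst SNR has order $1+1/\delta$, which is $2^q$ for square systems. Our constants are far from optimal, and their best values remain to be found.
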